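# The Sample Complexity of Federated Group Distributionally Robust Optimization with a CVaR Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated group distributionally robust optimization (FGDRO) trains one model to serve the worst-off clients of a heterogeneous federation. For its CVaR version with $N$ clients and smooth nonconvex losses, Guo and Yang (2024) report that $O(\epsilon^{-8})$ samples per client suffice to reach an $\epsilon$-near stationary point. The best total we know from other methods is $O(\min\{N\epsilon^{-5},\epsilon^{-8}\})$. We show that the optimal total in the stochastic first-order oracle model is
$$\tilde\Theta\big(\min\{N\epsilon^{-5},\ \epsilon^{-7}\}\big)$$
whenever the CVaR level is constant and $N$ is at least of order $\log(1/\epsilon)$. The result has three parts. First, a hard instance, FGDRO-Lock, gives the lower bound for every randomized algorithm, even with unlimited communication. Second, a prox-linear method, FGDRO-Track, matches it within a constant factor for $N\le\epsilon^{-2}$. Third, a new algorithm, FGDRO-Replay, uses $\tilde O(\epsilon^{-7})$ samples and $\tilde O(\epsilon^{-2})$ rounds for any number of clients and in any dimension.

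## 1 Introduction

In federated learning, clients fit a shared model while their data stay local. When their distributions differ, a low average loss can hide poor performance on some of them. FGDRO with a CVaR constraint addresses this by minimizing the mean of the $K$ largest client losses:
$$\min_{w}\ F_K(w):=\max_{p\in\Delta_N,\ p_i\le 1/K}\ \sum_{i=1}^N p_i\,g_i(w),\qquad g_i(w)=\mathbb E_{z\sim\mathcal D_i}\,\ell(w;z).\tag{1}$$
Here $\Delta_N$ is the probability simplex and $\mathcal D_i$ is the distribution of client $i$. Guo and Yang [8] eliminate the weights $p$ in favor of a scalar threshold $s$ and study
$$\min_{w,s}\ F(w,s):=\frac1N\sum_{i=1}^N\big(g_i(w)-s\big)_+ +\frac KN\,s.\tag{2}$$
They report $O(\epsilon^{-4})$ rounds and $O(\epsilon^{-8})$ samples per client, and interpret the absence of $N$ from the second bound as a linear speed-up. We ask how far this sample bound can be improved, and when additional clients reduce the work per client.

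**Table 1.** Cost of reaching an $\epsilon$-near stationary point of (2). The lower bound assumes that $K/N$ is bounded away from $0$ and $1$, and that $N\gtrsim\log(1/\epsilon)$.

| Method | Rounds | Samples, summed over clients |
|---|---|---|
| FGDRO-CVaR [8] | $O(\epsilon^{-4})$ | $O(N\epsilon^{-8})$ |
| Hu, Zhu and Yang [10] | $O(\epsilon^{-6})$ | $O(N\epsilon^{-6})$ |
| Prox-linear methods [18, 20], Theorem 5.3 | $O(\epsilon^{-2})$ | $O(N\epsilon^{-5})$ |
| Biased SGD [12] | $O(\epsilon^{-4})$ | $O(\epsilon^{-8})$ |
| **This work, Theorem 6.3** | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-7})$ |
| **This work, Theorem 4.4** | any number | $\Omega(\min\{N\epsilon^{-5},\epsilon^{-7}\})$ |

The best earlier methods estimate client losses to accuracy $\epsilon^2$. Doing so from scratch costs $\epsilon^{-4}$ samples per client. Tracking every client through the whole run costs $N\epsilon^{-5}$, and measuring $\epsilon^{-4}$ newly drawn clients costs $\epsilon^{-8}$. We show that the first strategy is optimal for $N\le\epsilon^{-2}$ and that the second is not optimal.

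**For the lower bound**, we build a chain of $1/\epsilon$ stages, each closed by a lock. The key to a lock consists of $m\asymp\min\{N,\epsilon^{-2}\}$ signs, stored as offsets of size $\epsilon^2$ in the client losses. The next descent direction is visible only at queries that correlate with the key. Finding such a query takes $\Omega(m\epsilon^{-4})$ samples. The hinges in (2) ensure that a closed lock never creates a stationary point.

**For the upper bound**, we draw new clients at every step but usually measure them coarsely. Our coarse estimate has a large error that changes slowly, so it acts as an unknown shift of the hinge. Whenever a finer measurement finds a step that a coarser one missed, the server records the mistake. Clients drawn later use these records to correct their own hinges. A potential argument shows that the expensive measurements are rarely needed.

In summary, the per-client exponent $8$ of [8] can be lowered to $5$, and no further, when $\log(1/\epsilon)\lesssim N\le\epsilon^{-2}$. In this range extra clients do not reduce the work per client. Beyond it, the optimal average work per client is $\tilde\Theta(\epsilon^{-7}/N)$.

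## 2 Related Work

**Federated Group Distributionally Robust Optimization.** Mohri et al. [14] proposed the worst-client objective, and Deng et al. [6] combined it with local updates. Guo and Yang [8] reduced the communication cost for CVaR and KL regularization. Bai et al. [2] improved the dependence on $N$ for the worst-client objective. These works give upper bounds.

**Nonsmooth Compositional Optimization.** Problem (2) is a finite-sum coupled compositional problem. Hu et al. [10] solve such problems with $O(N\epsilon^{-6})$ samples. Chen et al. [4] obtain $O(N\epsilon^{-5})$, with near stationarity following under a regularity condition on the Jacobian. The same order follows from the prox-linear methods of [18, 20] after stacking the client losses into one vector.

If the client is treated as random, (2) becomes a conditional stochastic optimization problem. For Lipschitz outer functions, Hu et al. [12] obtain $O(\epsilon^{-8})$. Their lower bounds concern an abstract biased gradient oracle and do not restrict algorithms that evaluate sample losses. The multilevel improvements of [11] use a smooth outer function.

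**Oracle Lower Bounds.** Chain constructions for stationary points were developed in [3, 1]. Recent lower bounds for nonconvex–concave problems [19, 17] concern larger problem classes and do not imply bounds for (2). Our underlying chain, with one normalized block and one hidden sign vector per stage, follows Peng et al. [16], who also hide information in weakly biased signs. Kornowski and Shamir [13] hide a descent direction near a point that is hard to locate. Our addition is a lock whose key is spread over the client loss values and enforced by the CVaR weights.

**Variance Reduction and Learning from Mistakes.** Our tracker combines SARAH [15] with the first-order correction of [20]. We test steps by two-level Monte Carlo [7]. Maintaining a hypothesis that changes only after a detected error is an idea we take from private multiplicative weights [9]. Our update is a perceptron step on a pair of candidates [5], and its analysis uses a moving comparator as in [21].

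## 3 Preliminaries

Vector norms are Euclidean. For a random quantity $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The notation $\tilde O$ hides powers of $\log(2/\epsilon)$. The subdifferential of (2) consists of the vectors
$$\Big(\frac1N\sum_ip_i\nabla g_i(w),\ \ \frac KN-\frac1N\sum_ip_i\Big),\tag{3}$$
where $p_i=1$ if $g_i(w)>s$, $p_i=0$ if $g_i(w)<s$, and $p_i\in[0,1]$ otherwise. The subdifferential of (1) consists of the vectors $\sum_ip_i\nabla g_i(w)$ with $p$ a maximizer in (1).

**Definition 3.1.** A point $x$ is $\epsilon$-near stationary if some $x'$ with $\|x-x'\|\le\epsilon$ has a subgradient of norm at most $\epsilon$.

**Assumption 3.2.** (i) Every $\ell(\cdot;z)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient. (ii) For all $i$ and $w$, the variance of $\ell(w;z)$ under $\mathcal D_i$ is at most $1$. (iii) The objective at the origin exceeds its infimum by at most $1$.

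**Remark.** This is Assumption 4.1 of [8] with normalized constants and an explicit initial gap. Part (i) bounds the gradient variance by $1$. Other fixed constants are handled by rescaling, which changes $\epsilon$ by a constant factor.

**Definition 3.3.** An *oracle call* names a client, a new or previously used sample $z$ of that client, and up to $B$ points $w$. It returns $\ell(w;z)$ and $\nabla\ell(w;z)$ at those points. An algorithm accesses the instance only through such calls, which it may choose by any randomized adaptive rule. Its *sample complexity* is the total number of calls.

This is the multi-point oracle of [1], with reuse allowed. Our algorithms use $B=2$ and never reuse a sample. An algorithm that returns to a stored sample is charged again.

## 4 FGDRO-Lock

In this section we construct the hard instance. Fix $\alpha_0\in(0,1/2]$ and suppose $\alpha_0\le K/N\le1-\alpha_0$. Throughout this section and Appendix A, $\delta>0$ is smaller than a suitable constant depending only on $\alpha_0$. Set
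$$T=\lceil1/\delta\rceil,\qquad m=\lfloor\min\{\alpha_0N,\delta^{-2}\}\rfloor,\qquad q=\lfloor\alpha_0N/m\rfloor,\qquad \nu=A\delta^2,$$
where the constant $A\ge1$ is fixed below and we assume $m\ge1$. Then $\alpha_0N/2\le mq\le\alpha_0N$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\kappa(t)=t\,[1-\Gamma(|t|/(4\delta))]$. Thus $\kappa(t)=t$ for $|t|\le\delta$ and $\kappa(t)=0$ for $|t|\ge2\delta$.

The model is $w=(w_1,\dots,w_T,y)$, with $w_j\in\mathbb R^D$ and $y\in\mathbb R^m$. Stage $j$ has a direction $v_j\in\{\pm D^{-1/2}\}^D$ and a key $\theta_j\in\{\pm1\}^m$. With $\tau_0=1$ and $\hat y=\sqrt m\,y/\delta$, define
$$r_j=\sqrt{1+\|w_j\|^2},\qquad \tau_j=\frac{\langle v_j,w_j\rangle}{r_j},\qquad \chi_j=\frac1m\sum_{k=1}^m\theta_{jk}\sin\frac{\pi\hat y_k}2,$$
$$P_j=\prod_{1\le l<j}\Gamma(\tau_l),\qquad \mu_j=P_j\,\big(1-\Gamma(\tau_j)\big).$$
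The number $\tau_j$ measures progress in stage $j$, and $\chi_j$ measures agreement with its key. The weights $\mu_j$ select the first unfinished stage. All clients share the function
$$H(w)=\delta\sum_{j=1}^T\Big[r_j-2\Gamma(\tau_{j-1})\big(2+\tau_j-\kappa(\tau_j)\big)-2P_j\,\kappa(\tau_j)\,\Gamma(\chi_j)\Big].\tag{4}$$
The second term in the bracket is flat in $\tau_j$ near $0$, which hides $v_j$. The third term restores the slope when $y$ agrees with the key.

For each $k\in\{1,\dots,m\}$ and each sign, there are $q$ clients of type $(k,\pm)$, with
$$\ell(w;z)=H(w)\pm\Big(\nu\hat y_k-\sum_{j=1}^T\mu_jz_j\Big).\tag{5}$$
Their samples consist of independent coins $z_j\in\{\pm1\}$ with $\mathbb Ez_j=\nu\theta_{jk}$. Another $K-mq$ clients have the deterministic loss $H+1$, and the remaining $N-K-mq$ have $H-1$.

The first lemma shows that the instance is admissible after rescaling.

**Lemma 4.1.** There is an absolute constant $C_1$ with $\|\nabla_yH\|\le C_1\delta$ everywhere. Every sample loss is $C_2$-Lipschitz and $C_2$-smooth, where $C_2\ge16$ depends only on $A$. The loss values have variance at most $1$, and $F(0,0)-\inf F\le16$.

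We now fix $A=16(C_1+1)/\alpha_0$. The next lemma rules out stationary points before the end of the chain.

**Lemma 4.2.** If $\tau_T<1/2$, then for every $s$, all subgradients of $F$ at $(w,s)$ have norm greater than $\alpha_0\delta/16$.

The last lemma bounds how fast an algorithm can advance.

**Lemma 4.3.** There is an absolute constant $C_3$ with the following property. Suppose $m\ge C_3\ln(B/\delta)$ and $D\ge C_3\delta^{-2}\ln(B/\delta)$. Draw all directions and keys independently and uniformly, and let $n=\lfloor m/(2048\nu^2)\rfloor$. Then any algorithm making at most $nT/2-1$ calls outputs a point with $|\tau_T|<\delta$ with probability at least $3/4$.

**Theorem 4.4.** For every $\alpha_0\in(0,1/2]$ there are $c,C,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $\alpha_0\le K/N\le1-\alpha_0$, and $\min\{N,\epsilon^{-2}\}\ge C\ln(B/\epsilon)$. For every algorithm making at most
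$$c\,\min\{N\epsilon^{-5},\ \epsilon^{-7}\}$$
calls, there is an instance satisfying Assumption 3.2 on which, with probability at least $3/4$, the output is not $\epsilon$-near stationary for (2). The instance has dimension $O(\epsilon^{-3}\ln(B/\epsilon))$.

The same statement holds for objective (1), with absolute constants, for every $1\le K\le N/4$.

**Remark.** The theorem places no restriction on communication, memory or the update rule. It therefore covers local steps, momentum, variance reduction and Adam-type updates. The last sentence includes the worst-client objective $K=1$. The cap $m\le\delta^{-2}$ arises because the slope in (5) is $A\delta\sqrt m$ and must stay bounded. Section 6 shows that, for (2), no other construction can avoid this cap by more than logarithmic factors.

## 5 FGDRO-Track

In this section we introduce the estimator used by both algorithms. It also gives a short proof of the $O(N\epsilon^{-5})$ bound. That rate is due to [18, 20], and we include the proof so that tightness can be checked under exactly our definitions.

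Write $x=(w,s)$, $\psi(x;z)=\ell(w;z)-s$, $G_i(x)=g_i(w)-s$, and $\mathbf c=(0,K/N)$. Let $\varphi(u,\Delta)=(u+\Delta)_+-u_+$. This function is $1$-Lipschitz in each argument, and $|\varphi(u,\Delta)|\le|\Delta|$. Linearizing the client losses gives the convex model
$$\Phi_x(d)=\frac1N\sum_i\varphi\big(G_i(x),\langle\nabla G_i(x),d\rangle\big)+\langle\mathbf c,d\rangle.$$
Fix an integer $E\ge8$, the length of an epoch. Put $\rho=1/E$ and $\mathcal B=\{d:\|d\|\le\rho\}$.

**Lemma 5.1.** For $d\in\mathcal B$ we have $|F(x+d)-F(x)-\Phi_x(d)|\le\rho^2/2$. If $\min_{\mathcal B}\Phi_x\ge-\beta\rho^2$ with $\beta\ge0$, then $x$ is $2(\beta+1)\rho$-near stationary.

Consider a path $x_{t+1}=x_t+d_t$ with $d_t\in\mathcal B$ and at most $E$ steps. Let $n$ be a multiple of $E$. The *tracker with budget $n$* for client $i$ starts from the means $u_0$ and $a_0$ of $\psi(x_0;z)$ and $\nabla\psi(x_0;z)$ over $n$ samples. At each step it draws $n\rho$ new samples and sets
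$$\begin{aligned}u_{t+1}&=u_t+\langle a_t,d_t\rangle+\operatorname{avg}_z\big[\psi(x_{t+1};z)-\psi(x_t;z)-\langle\nabla\psi(x_t;z),d_t\rangle\big],\\ a_{t+1}&=a_t+\operatorname{avg}_z\big[\nabla\psi(x_{t+1};z)-\nabla\psi(x_t;z)\big].\end{aligned}\tag{6}$$
The whole path costs at most $2n$ calls. Denote the value error by $e_t=G_i(x_t)-u_t$.

**Lemma 5.2.** Suppose each $d_t$ is determined before the batch for that step is drawn. Then $\|a_t\|\le3$ always, and
$$\|a_t-\nabla G_i(x_t)\|_{L^2}\le\sqrt{\frac2n},\qquad \|e_0\|_{L^2}\le\frac1{\sqrt n},\qquad \|e_{t+1}-e_t\|_{L^2}\le\frac{2\rho}{\sqrt n},\qquad \|e_t\|_{L^2}\le\frac3{\sqrt n}.$$

> **Algorithm 1: FGDRO-Track**
>
> 1. Set $x_0=0$ and $n=16E^4$. Repeat steps 2–4 for $E$ epochs.
> 2. Every client starts a tracker with budget $n$ at $x_0$.
> 3. For $t=0,\dots,E-1$, the server chooses $d_t\in\mathcal B$ minimizing $\frac1N\sum_i\varphi(u_{i,t},\langle a_{i,t},d\rangle)+\langle\mathbf c,d\rangle$. It sets $x_{t+1}=x_t+d_t$, and the clients apply (6).
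> 4. Set $x_0\leftarrow x_E$.
> 5. Output a uniformly random one of the $E^2$ points at which a step was computed.

**Theorem 5.3.** Under Assumption 3.2, let $\epsilon\in(0,1]$ and $E=\lceil30/\epsilon\rceil$. Algorithm 1 outputs an $\epsilon$-near stationary point of (2) with probability at least $3/4$. It uses $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-5})$ samples per client.

**Remark.** The bound on $e_{t+1}-e_t$ says that the total variation of the error over an epoch has the same order as the error itself. The next algorithm relies on this.

## 6 FGDRO-Replay

In this section we remove the dependence on $N$. Tracking a random subset of $\epsilon^{-2}$ clients through each epoch would cost $\epsilon^{-7}$ in total. However, the iterates would depend on that subset, and in high dimension the subset need not remain representative. We instead draw new clients for every estimate.

We use levels $l=0,\dots,L$ with
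$$L=\lceil\log_2(16E)\rceil,\qquad n_l=2^lE^3,\qquad \Lambda=2\ln(18E),\qquad \eta_l=\rho^2\sqrt{n_l}/\Lambda.$$
Thus $16E^4\le n_L\le32E^4$. Define a weight and a norm on functions of one real variable by
$$W_l(r)=1+\lceil\sqrt{n_l}\,|r|\rceil,\qquad \|h\|_l^2=\int_{\mathbb R}h(r)^2W_l(r)\,dr.$$
Let $h_0=\mathbb 1_{[0,\infty)}$ be the slope of the hinge. Let $\mathcal H_l$ be the set of nondecreasing functions $h:\mathbb R\to[0,1]$ with $\|h-h_0\|_l<\infty$. This set is closed and convex, and $\Pi_l$ denotes the projection onto it in $\|\cdot\|_l$.

During an epoch the server stores the path $x_0,\dots,x_t$. For each level it also stores a list $\mathcal R_l$ of *records* $(t',d^-,d^+)$. A record states that at $x_{t'}$, level $l$ proposed the step $d^-$ although $d^+$ was better. A *replay at level $l$* proceeds as follows.

1. Draw a client uniformly at random. Run its tracker with budget $n_l$ along $x_0,\dots,x_t$, using new samples.
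2. Start from $h=h_0$. For each record $(t',d^-,d^+)$ of $\mathcal R_l$ in order, set
$$h\leftarrow\Pi_l\big(h-\eta_l\,\iota/W_l\big),\qquad \iota=\mathbb 1_{[u_{t'}+\langle a_{t'},d^-\rangle,\infty)}-\mathbb 1_{[u_{t'}+\langle a_{t'},d^+\rangle,\infty)}.\tag{7}$$
3. Return $(u_t,a_t,h)$.

A replay costs at most $2n_l$ calls. All functions in (7) are step functions with finitely many pieces. Indeed, averaging a candidate projection over each bounded piece, and setting it to $0$ and $1$ on the two unbounded pieces, preserves monotonicity and does not increase the distance. So $\Pi_l$ is a finite weighted isotonic regression.

With the path and the lists held fixed, the surrogate model of level $l$ is
$$\Phi^l_t(d)=\mathbb E\int_{u_t}^{u_t+\langle a_t,d\rangle}h(r)\,dr+\langle\mathbf c,d\rangle,\tag{8}$$
where the expectation is over one replay. It is convex because $h$ is nondecreasing. We abbreviate the true model $\Phi_{x_t}$ to $\Phi_t$.

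**Lemma 6.1.** For $\zeta\in(0,1/2)$ there are two subroutines, each using one round and failing with probability at most $\zeta$ given the past.

- **Propose**$(l)$ returns $d\in\mathcal B$ with $\Phi_t^l(d)\le\min_{\mathcal B}\Phi_t^l+\rho^2$, using $O(E^2n_l\ln(1/\zeta))$ calls.
- **Check**$(d)$ returns $\Phi_t(d)$ with error at most $\rho^2$, using $O(E^5\ln(1/\zeta))$ calls.

> **Algorithm 2: FGDRO-Replay**
>
> 1. Set $x_0=0$. Repeat steps 2–4 for at most $2E+1$ epochs.
> 2. Empty all lists $\mathcal R_l$.
> 3. For $t=0,\dots,E-1$:
>    - For $l=0,1,\dots,L$, compute $d^l=\text{Propose}(l)$. Stop at the first level with $\text{Check}(d^l)\le-(5l+2)\rho^2$, and call this level *accepted*.
>    - If no level is accepted, output $x_t$ and halt.
>    - If the accepted level $l$ is at least $1$, append $(t,d^{l-1},d^l)$ to $\mathcal R_{l-1}$.
>    - Set $x_{t+1}=x_t+d^l$.
> 4. Set $x_0\leftarrow x_E$.

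Call a record $(t,d^-,d^+)$ of level $l$ *valid* if, just before it is appended,
$$\big[\Phi^l_t(d^+)-\Phi^l_t(d^-)\big]-\big[\Phi_t(d^+)-\Phi_t(d^-)\big]\ge2\rho^2.\tag{9}$$
The key lemma bounds the number of mistakes of a level in inverse proportion to its budget.

**Lemma 6.2.** If every record appended to $\mathcal R_l$ during an epoch is valid, then there are at most $19\Lambda E^4/n_l$ such records.

**Theorem 6.3.** Under Assumption 3.2, let $\epsilon\in(0,1]$ and $1\le K\le N$. Let $E\ge8$ be the least integer with $(10L+14)/E\le\epsilon$, and let $\zeta=1/[8E(2E+1)(L+1)]$. With probability at least $3/4$, Algorithm 2 outputs an $\epsilon$-near stationary point of (2) within $\tilde O(\epsilon^{-2})$ rounds and
$$O\big(\epsilon^{-7}\log^{10}(2/\epsilon)\big)$$
samples in total. The constants do not depend on $N$, $K$ or the dimension.

**Remark.** Aborting when this budget is reached makes the cost deterministic. Under the hypotheses of Theorem 4.4, with $B\ge2$, the sample complexity of (2) is therefore $\Theta(N\epsilon^{-5})$ for $N\le\epsilon^{-2}$ and $\tilde\Theta(\epsilon^{-7})$ for $N\ge\epsilon^{-2}$. The algorithm only needs independent draws of clients. Its proof thus applies to an infinite population as well, and improves the $O(\epsilon^{-8})$ bound of [12] for conditional stochastic problems of the form (2).

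## 7 Conclusions

We determined, up to logarithmic factors, how the sample complexity of FGDRO with a constant CVaR level depends on the accuracy and on the number of clients. The dependence on $N$ is linear up to $N=\epsilon^{-2}$ and then disappears.

The lower bound requires high dimension and at least logarithmically many clients. It counts oracle calls, so it does not bound the number of distinct data points used by a multi-pass method. We have not addressed the KL-regularized objective, the sharp dependence on a vanishing ratio $K/N$, or lower bounds on rounds.

## 8 Impact Statements

This work is theoretical. Both algorithms show individual client statistics to the server, whereas [8] only aggregates them, so a deployment would need its own privacy protection.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

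[2] H. Bai, J. Sun, S. Yang, B. Xue, L. Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[4] X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. *NeurIPS*, 2025.

[5] M. Collins. Discriminative training methods for hidden Markov models. *EMNLP*, 2002.

[6] Y. Deng, M. Kamani, M. Mahdavi. Distributionally robust federated averaging. *NeurIPS*, 2020.

[7] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[8] Z. Guo, T. Yang. Communication-efficient federated group distributionally robust optimization. *NeurIPS*, 2024. arXiv:2410.06369.

[9] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

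[10] Q. Hu, D. Zhu, T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. *NeurIPS*, 2023.

[11] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

[12] Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

[13] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

[14] M. Mohri, G. Sivek, A. Suresh. Agnostic federated learning. *ICML*, 2019.

[15] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[16] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

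[17] J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662, 2026.

[18] Q. Tran-Dinh, N. Pham, L. Nguyen. Stochastic Gauss–Newton algorithms for nonconvex compositional optimization. *ICML*, 2020.

[19] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

[20] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.*, 2022.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Analysis of FGDRO-Lock

In this appendix $O(\cdot)$ hides absolute constants. We use $\delta\le1/16$, $\delta T\le2$ and $\nu\le1$. With $\xi_j=w_j/r_j$, differentiation gives
$$\nabla r_j=\xi_j,\qquad \nabla\tau_j=\frac{v_j-\tau_j\xi_j}{r_j},\qquad \|\nabla\tau_j\|\le1,\qquad \|\nabla^2r_j\|\le1,\qquad \|\nabla^2\tau_j\|\le6.\tag{10}$$

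### A.1 Proof of Lemma 4.1

*The weights $\mu_j$.* Fix $z\in[-1,1]^T$ and let $Z=\sum_j\mu_jz_j$. We claim that $|Z|\le1$ and that the gradient and Hessian of $Z$ in $\tau=(\tau_1,\dots,\tau_T)$ have norm $O(1)$.

Put $\gamma_j=\Gamma(\tau_j)$ and consider independent trials with success probabilities $\gamma_j$. Then $\mu_j$ is the probability that the first failure occurs at $j$, so $|Z|\le1$. Since $1-\Gamma$ is nonnegative with bounded second derivative, $\Gamma'(\tau_j)^2\le M_0(1-\gamma_j)$, where $M_0=2\|\Gamma''\|_\infty$.

For each $l$ we can write $Z=Z'+P_lZ''$. Here $Z'$ depends only on $\gamma_1,\dots,\gamma_{l-1}$, and $Z''$ is multilinear in $\gamma_l,\dots,\gamma_T$ with values in $[-1,1]$. Hence, for $k<l$,
$$\Big|\frac{\partial Z}{\partial\gamma_l}\Big|\le2P_l,\qquad \frac{\partial^2Z}{\partial\gamma_l^2}=0,\qquad \Big|\frac{\partial^2Z}{\partial\gamma_k\partial\gamma_l}\Big|\le2P_{l\setminus k},\qquad\text{where } P_{l\setminus k}=\prod_{i<l,\ i\ne k}\gamma_i.$$
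It follows that $\|\nabla_\tau Z\|^2\le4M_0\sum_l\mu_l\le4M_0$. The diagonal entries of $\nabla^2_\tau Z$ are at most $M_0$ in absolute value. The squares of its off-diagonal entries sum to at most
$$8M_0^2\sum_{k<l}P_{l\setminus k}(1-\gamma_k)(1-\gamma_l)\le8M_0^2,$$
because each summand is the probability that the first two failures occur at $k$ and $l$. This proves the claim. The derivative bounds also apply to $P_j=1-\sum_{l<j}\mu_l$.

*The function $H$.* We have $|\kappa|\le2\delta$, $\kappa'=O(1)$ and $\kappa''=O(1/\delta)$. Also $\|\nabla\chi_j\|=O(1/\delta)$ and $\|\nabla^2\chi_j\|=O(1/\delta^2)$. Consider the three sums in (4), each with its factor $\delta$.

- The first has gradient $O(\delta\sqrt T)$ and Hessian $O(\delta)$ in $w$.
- The second has gradient $O(\delta\sqrt T)$ in $\tau$. Its Hessian in $\tau$ is tridiagonal with entries $O(1)$.
- In the third, at most one index $j$ has both $|\tau_j|\le2\delta$ and $\tau_l\ge1/4$ for all $l<j$. Every other summand vanishes in a neighborhood of the point. By the product rule, this sum has gradient $O(\delta)$ and Hessian $O(1)$ in $(\tau,y)$.

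Only the third sum depends on $y$, which gives $C_1$.

*The losses.* Each $\tau_j$ depends only on its own block $w_j$. By (10), passing from $(\tau,y)$ to $w$ does not increase gradient norms, and adds at most six times the gradient norm to Hessian norms. The linear term in (5) has slope $A\delta\sqrt m\le A$. This gives $C_2$. The variance bound follows from $|Z|\le1$.

Finally, $|\tau_j-\kappa(\tau_j)|\le1$ gives $H\ge-6\delta T\ge-12$, and $H(0)\le2$. Thus $F(0,0)\le3$. Using $t_+\ge(K/N)t$, we get $F\ge\frac KN\cdot\frac1N\sum_ig_i\ge\frac KN(H-1)\ge-13$. ∎

### A.2 Proof of Lemma 4.2

Suppose that a subgradient $\mathbf g$ of the form (3) has norm at most $\alpha_0\delta/16$. Put $\bar p=\frac1N\sum_ip_i$. The last coordinate of (3) gives
$$\Big|K-\sum_ip_i\Big|\le N\alpha_0\delta/16,\qquad\text{and hence}\qquad \bar p\ge\alpha_0/2.\tag{11}$$
Let $b_k=\hat y_k-\sum_j\mu_j\theta_{jk}$, so that clients of type $(k,\pm)$ have mean loss $H\pm\nu b_k$. Let $S=\{k:b_k\ne0\}$.

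*Step 1: $|S|\le m/4$.* Match the clients of types $(k,+)$ and $(k,-)$ into $q$ pairs. Write $p^+,p^-$ for the weights within a pair, and let $\omega_k$ be the average of $p^+-p^-$ over these $q$ pairs. The $y$-component of $\mathbf g$ is
$$\bar p\,\nabla_yH+\frac qN\,A\delta\sqrt m\;\omega.$$
Since $N/q\le2m/\alpha_0$, Lemma 4.1 and the choice of $A$ give
$$\|\omega\|_1\le\sqrt m\,\|\omega\|\le\frac{N(C_1+1)}{qA}\le\frac m8.$$

If $k\in S$, one member of each pair has loss above $H$ and the other has loss below $H$. The lower member has weight $0$ if $s\ge H$, and the upper member has weight $1$ if $s\le H$. In both cases,
$$\operatorname{sign}(b_k)\,(p^+-p^-)=1-|p^++p^--1|.\tag{12}$$
If $s=H$, the right side equals $1$, so $|S|\le\|\omega\|_1$.

If $s>H$, every pair has $p^++p^-\le1$, and the clients with loss $H-1$ have weight $0$. If $s<H$, every pair has $p^++p^-\ge1$, and the clients with loss $H+1$ have weight $1$. There are $mq$ pairs and $K-mq$ clients with loss $H+1$. So in either case
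$$\sum_{\text{pairs}}|p^++p^--1|\le\Big|K-\sum_ip_i\Big|.$$
Summing (12) over the pairs with $k\in S$ and using (11), we get $|S|\le\|\omega\|_1+N\alpha_0\delta/(16q)\le m/4$.

*Step 2: the current lock is open.* Let $j\ge1$ be the first index with $\tau_j<1/2$. Then $\Gamma(\tau_{j-1})=P_j=1$. If $|\tau_j|\ge2\delta$, then $\kappa'(\tau_j)=0$. Otherwise $\mu_j=1$ and all other $\mu_l$ vanish. In that case Step 1 gives $\hat y_k=\theta_{jk}$ for at least $3m/4$ indices, so $\chi_j\ge1/2$. In both cases,
$$\kappa'(\tau_j)\,\big(1-\Gamma(\chi_j)\big)=0.$$
Differentiating (4) now gives $\nabla_{w_j}H=\delta(\xi_j-\beta\nabla\tau_j)$, where
$$\beta=2+2\Gamma'(\tau_j)\Big[2+\tau_{j+1}-\kappa(\tau_{j+1})+\sum_{l>j}P_{l\setminus j}\,\kappa(\tau_l)\Gamma(\chi_l)\Big].$$
For $j=T$ the bracket is replaced by $0$. At most one term of the inner sum is nonzero, and it is at least $-2\delta$. The bracket is therefore nonnegative, and $\beta\ge2$.

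*Step 3: block $j$ has a large gradient.* Drop the index $j$ and put $V=\xi-(\beta/r)(v-\tau\xi)$. If $\beta\ge r$, then, since $-1\le\tau\le1/2$,
$$\langle V,v\rangle=\tau-\frac\beta r(1-\tau^2)\le\tau^2+\tau-1\le-\frac14.$$
If $\beta<r$, then $r>2$ and
$$\langle V,\xi\rangle=1-\frac1{r^2}-\frac{\beta\tau}{r^3}\ge\frac12.$$
Hence $\|\nabla_{w_j}H\|\ge\delta/4$. By Section A.1, $\|\nabla_{w_j}(g_i-H)\|=O(\nu)$ for every client. The $w_j$-component of $\mathbf g$ thus has norm at least $\alpha_0\delta/8-O(A\delta^2)$. For small $\delta$ this exceeds $\alpha_0\delta/16$, a contradiction. ∎

### A.3 Proof of Lemma 4.3

Treat the output as one more call, so that there are at most $nT/2$ calls. Draw in advance the algorithm's random seed and an infinite sequence of samples for each client.

We compare the true oracle with a *truncated oracle*, which keeps a counter $J$, initially $1$. On receiving a call, it increases $J$ by one if $J\le T$ and some point of the call has $\chi_J>1/4$. It then answers using the losses in which $\tau_l$ is replaced by the constant $0$ for every $l\ge J$. These answers do not involve $v_l$ for $l\ge J$, nor the keys and coins of index greater than $J$. They involve $\theta_J$ only through the coin $z_J$ of the sample used. We first analyze the run against this oracle.

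*Step 1: the two oracles agree.* Say that a call is *lucky* if, after the counter update, $J\le T$ and one of its points has $\chi_J>1/4$ or has $|\tau_l|\ge\delta$ for some $l\ge J$.

A call that is not lucky receives the same answer from both oracles. This is clear if $J=T+1$. Otherwise, near each of its points, $\Gamma(\tau_l)=0$ and $\tau_l-\kappa(\tau_l)=0$ for all $l\ge J$. The only remaining difference is the term $P_J\kappa(\tau_J)\Gamma(\chi_J)$. Its value and gradient vanish because $\chi_J\le1/4$.

A call issued while the counter is at most $l$ coincides with the corresponding call in the run whose counter is capped at $l$. That run is independent of $v_l$ and of $\theta_{l+1}$. For a point independent of $v_l$, Hoeffding's inequality gives $\Pr(|\tau_l|\ge\delta)\le2e^{-D\delta^2/2}$. For a point independent of $\theta_{l+1}$, it gives $\Pr(\chi_{l+1}>1/4)\le e^{-m/32}$. Note that $\chi_J>1/4$ can hold after the update only if the counter has just increased to $J$. A union bound shows that some call is lucky with probability at most
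$$nT^2B\,\big(2e^{-D\delta^2/2}+e^{-m/32}\big)\le\frac18.$$
The last inequality holds for large $C_3$, since $n\le\delta^{-6}$.

*Step 2: each stage is usually long.* Say that stage $j$ is *short* if the counter passes from $j$ to $j+1$ after fewer than $n$ calls have been answered with $J=j$.

Condition on the seed, on all directions, and on all keys and coins of index other than $j$. This determines whether the counter reaches $j$ and which call takes it there, and it leaves $\theta_j$ uniform. Starting with that call (or with the first call if $j=1$), run $n$ calls with the counter frozen at $j$. If the algorithm stops earlier, repeat its last call. Let $\mathcal E$ be the event that one of these calls contains a point with $\chi_j>1/4$. If stage $j$ is short, then $\mathcal E$ occurs.

Let $\mathbb P$ be the joint law of $\theta_j$ and the coins $z_j$ used by these $n$ calls. Let $\mathbb P_0$ be the corresponding law when those coins are fair. A call uses at most one new coin, and a coin of mean $\pm\nu$ has relative entropy at most $\nu^2$ from a fair one. The chain rule gives
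$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le n\nu^2\le m/2048.$$
Under $\mathbb P_0$ the calls are independent of $\theta_j$, so $\mathbb P_0(\mathcal E)\le nBe^{-m/32}\le e^{-m/64}$. Data processing for the indicator of $\mathcal E$ gives $\mathbb P(\mathcal E)\ln(1/\mathbb P_0(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2$. For large $C_3$, therefore,
$$\mathbb P(\mathcal E)\le\frac1{32}+\frac{64\ln2}m\le\frac1{16}.$$

*Step 3: conclusion.* To reach $J=T+1$ within $nT/2$ calls, at least $T/2$ stages must be short. By Markov's inequality this has probability at most $1/8$. So with probability at least $3/4$, no call is lucky and the final counter is at most $T$. On that event the true and truncated runs coincide, and the output has $|\tau_T|<\delta$. ∎

### A.4 Proof of Theorem 4.4

Set $\delta=16C_2\epsilon/\alpha_0$ and $D=\lceil C_3\delta^{-2}\ln(B/\delta)\rceil$, and divide all losses by $C_2$. By Lemma 4.1 the resulting instance satisfies Assumption 3.2. Its objective is $F(w,C_2s)/C_2$, so subgradient norms shrink by a factor of at most $C_2$.

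By Lemma 4.2, every point with a subgradient of norm at most $\epsilon$ has $\tau_T\ge1/2$. Since $\tau_T$ is $1$-Lipschitz, every $\epsilon$-near stationary point has $\tau_T\ge1/2-\epsilon>\delta$.

For suitable $C$ and $\epsilon_0$, the hypotheses of Lemma 4.3 hold and $nT/2-1\ge c\min\{N,\epsilon^{-2}\}\,\epsilon^{-5}$. The algorithm thus fails with probability at least $3/4$ on the random instance, and hence on some fixed instance.

For objective (1) with $K\le N/4$, take $\alpha_0=1/2$, so that $K\le mq\le N/2$. Keep the $2mq$ clients in (5) and give all other clients the loss $H-1$. Lemmas 4.1 and 4.3 carry over, since $F_K\ge H$ and $F_K(0)\le3$. Only Step 1 of Section A.2 changes.

Let $p$ be a maximizer in (1) whose subgradient has norm at most $\alpha_0\delta/16$. Let $\omega_k$ now denote the total weight on type $(k,+)$ minus the total weight on type $(k,-)$. The $y$-component of the subgradient is $\nabla_yH+A\delta\sqrt m\,\omega$, so $\|\omega\|_1\le(C_1+1)/A\le1/8$.

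At least $mq\ge K$ clients have loss at least $H$, so $p$ vanishes on clients with smaller loss. The $q|S|$ clients with loss above $H$ carry total weight $\min\{1,q|S|/K\}\ge|S|/m$. This weight equals $\sum_{k\in S}|\omega_k|$, so $|S|\le m/8$. Steps 2 and 3 now apply with $\bar p=1$, and the rescaling is as above. ∎

## Appendix B. Analysis of FGDRO-Track

### B.1 Proof of Lemma 5.1

The first claim holds because each $G_i$ is $1$-smooth and the hinge is $1$-Lipschitz.

For the second, minimize $F(x+d)+(\beta+1)\|d\|^2$ over $\mathcal B$. Its value at $0$ is $F(x)$, while on the boundary it is at least $F(x)+\rho^2/2$. A minimizer $d$ is therefore interior, and $-2(\beta+1)d\in\partial F(x+d)$. Both this subgradient and $d$ have norm at most $2(\beta+1)\rho$. ∎

### B.2 Proof of Lemma 5.2

We have $\|a_0\|\le\sqrt2$, and each of the at most $E$ increments of $a_t$ has norm at most $\rho$. Hence $\|a_t\|\le3$.

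The error $a_t-\nabla G_i(x_t)$ is a martingale. Its initial second moment is at most $1/n$, and each increment has second moment at most $\rho^2/(n\rho)$. The total is at most $2/n$.

Assumption 3.2(ii) gives the bound on $e_0$. By (6), $e_{t+1}-e_t$ equals $\langle\nabla G_i(x_t)-a_t,d_t\rangle$ minus the centered average of $n\rho$ Taylor remainders. Each remainder is at most $\rho^2/2$ in absolute value. Therefore
$$\|e_{t+1}-e_t\|_{L^2}\le\rho\sqrt{\frac2n}+\frac{\rho^2}{2\sqrt{n\rho}}\le\frac{2\rho}{\sqrt n}.$$
Summing over at most $E$ steps bounds $\|e_t\|_{L^2}$. ∎

Since $\varphi$ is $1$-Lipschitz in each argument, the lemma implies
$$\mathbb E\sup_{d\in\mathcal B}\Big|\varphi(u_t,\langle a_t,d\rangle)-\varphi\big(G_i(x_t),\langle\nabla G_i(x_t),d\rangle\big)\Big|\le\frac{3+\sqrt2\rho}{\sqrt n}\le\frac4{\sqrt n}.\tag{13}$$

### B.3 Proof of Theorem 5.3

By (13), the largest difference on $\mathcal B$ between the server's model and $\Phi_{x_t}$ has expectation at most $\rho^2$. Lemma 5.1 then gives
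$$\mathbb E\big[F(x_{t+1})-F(x_t)\big]\le\mathbb E\min_{\mathcal B}\Phi_{x_t}+\tfrac52\rho^2.$$
Sum this over all $E^2$ steps and use the initial gap. The output $x$ satisfies $\mathbb E[-\min_{\mathcal B}\Phi_x]\le\frac72\rho^2$. The quantity inside the expectation is nonnegative, so it is at most $14\rho^2$ with probability at least $3/4$. By Lemma 5.1, $x$ is then $30\rho$-near stationary.

Each client makes at most $2nE=32E^5$ calls, and there are $O(E^2)$ rounds. ∎

## Appendix C. Analysis of FGDRO-Replay

### C.1 Proof of Lemma 6.1

*Propose.* The server collects $M$ independent replays at level $l$ in one round. It runs projected subgradient descent on $\mathcal B$ from $d_{(1)}=0$ with step size $\rho/(4\sqrt M)$. Iteration $k$ uses the $k$-th replay $(u,a,h)$ and the vector
$$\mathbf g_k=h\big(u+\langle a,d_{(k)}\rangle\big)\,a+\mathbf c.$$
We have $\|\mathbf g_k\|\le4$, and the conditional mean of $\mathbf g_k$ is a subgradient of $\Phi_t^l$ at $d_{(k)}$.

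Let $d^*$ minimize $\Phi_t^l$ on $\mathcal B$. Telescoping $\|d_{(k)}-d^*\|^2$ gives $\sum_k\langle\mathbf g_k,d_{(k)}-d^*\rangle\le4\rho\sqrt M$. Replacing each $\mathbf g_k$ by its conditional mean changes this sum by a martingale whose increments are at most $16\rho$ in absolute value. By Azuma's inequality and convexity, with probability at least $1-\zeta$ the average iterate has suboptimality at most
$$\frac{\rho\,\big(4+16\sqrt{2\ln(1/\zeta)}\big)}{\sqrt M}.$$
This is at most $\rho^2$ for some $M=O(E^2\ln(1/\zeta))$.

*Check.* For a uniformly random client $i$, let $Y=\varphi(G_i(x_t),\langle\nabla G_i(x_t),d\rangle)$. Let $Y_n$ be the same expression with the value and gradient replaced by their means over $n$ new samples. Then $|Y_n|\le\sqrt2\rho$ and $\|Y_n-Y\|_{L^2}\le2/\sqrt n$.

Form the sum of $\langle\mathbf c,d\rangle$, the average of $64E^2$ copies of $Y_{n_0}$, and the average of $512E$ copies of $Y_{n_L}-Y_{n_0}$. All copies are independent, and the two terms within a difference use the same client. As an estimate of $\Phi_t(d)$, this sum has bias at most $2/\sqrt{n_L}\le\rho^2/2$ and variance at most
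$$\frac{2\rho^2}{64E^2}+\frac{16}{512E\,n_0}=\frac{\rho^4}{16}.$$
It costs $O(E^5)$ calls. By Chebyshev's inequality its error is at most $\rho^2$ with probability at least $3/4$. Return the median of $O(\ln(1/\zeta))$ independent repetitions, all collected in one round. ∎

### C.2 Proof of Lemma 6.2

Fix the realized path and the list $\mathcal R_l$ of the epoch, and drop the subscript $l$ from $n_l$, $\eta_l$ and $W_l$. Consider one auxiliary replay along this path, independent of the run. All expectations below are over this replay alone, so the path and the records are constants.

Define the comparator $h_t^*=\mathbb 1_{[-e_t,\infty)}$, which belongs to $\mathcal H_l$. Since $u_t+e_t=G_i(x_t)$,
$$\int_{u_t}^{u_t+\Delta}h_t^*(r)\,dr=\varphi\big(G_i(x_t),\Delta\big)\qquad\text{for every }\Delta\in\mathbb R.\tag{14}$$
We follow the nonnegative potential $\Psi=\mathbb E\|h-h_t^*\|_l^2$ as $t$ advances and records are applied to $h$.

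*Initial value.* The functions $h_0$ and $h_0^*$ differ only between $0$ and $-e_0$. Since $W(r)\le2+\sqrt n|r|$, Lemma 5.2 gives
$$\Psi\le\mathbb E\Big[2|e_0|+\frac{\sqrt n}2e_0^2\Big]\le\frac3{\sqrt n}.$$

*Advancing from $t$ to $t+1$.* The comparator changes only between $-e_t$ and $-e_{t+1}$. On that interval the squared difference from $h$ increases by at most $1$. By the Cauchy–Schwarz inequality and Lemma 5.2, $\Psi$ increases by at most
$$\mathbb E\Big[|e_{t+1}-e_t|\,\big(2+\sqrt n|e_t|+\sqrt n|e_{t+1}|\big)\Big]\le\frac{16\rho}{\sqrt n}.$$
Over the epoch these increases total at most $16/\sqrt n$.

*Applying a record $(t,d^-,d^+)$.* By (7) and (8),
$$\mathbb E\int h\,\iota=\Phi_t^l(d^+)-\Phi_t^l(d^-)-\langle\mathbf c,d^+-d^-\rangle.$$
By (14) and Lemma 5.2,
$$\Big|\mathbb E\int h_t^*\,\iota-\big[\Phi_t(d^+)-\Phi_t(d^-)-\langle\mathbf c,d^+-d^-\rangle\big]\Big|\le2\rho\sqrt{2/n}\le\rho^2,$$
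where we used $n\ge E^3$ and $E\ge8$. Validity (9) therefore gives
$$\mathbb E\int(h-h_t^*)\,\iota\ge\rho^2.$$

Because $\|a_t\|\le3$, the function $|\iota|$ is the indicator of an interval of length at most $6\rho$. Using $W(r)\ge1+\sqrt n|r|$ and $n\le32E^4$,
$$\|\iota/W\|_l^2=\int\frac{|\iota|}W\le2\int_0^{3\rho}\frac{dr}{1+\sqrt n\,r}=\frac{2\ln(1+3\rho\sqrt n)}{\sqrt n}\le\frac\Lambda{\sqrt n}.$$
The projection $\Pi_l$ does not increase the distance to $h_t^*$. Expanding the square in (7), the change in $\Psi$ is thus at most
$$-2\eta\rho^2+\frac{\eta^2\Lambda}{\sqrt n}=-\frac{\rho^4\sqrt n}\Lambda.$$

The initial value and all increases sum to at most $19/\sqrt n$. Since $\Psi\ge0$, the number of records is at most $19\Lambda/(n\rho^4)$. ∎

### C.3 Proof of Theorem 6.3

The algorithm invokes at most $2E(2E+1)(L+1)$ subroutines. By the choice of $\zeta$, all of them succeed with probability at least $3/4$. We work on this event.

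*Termination.* A step accepted at level $l$ satisfies
$$\Phi_t(d^l)\le-(5l+1)\rho^2.\tag{15}$$
By Lemma 5.1 it decreases $F$ by at least $\rho^2/2$. At most $2E^2$ steps are accepted, so the algorithm halts within $2E+1$ epochs.

*Correctness.* The list $\mathcal R_L$ is always empty, so every replay at level $L$ returns $h=h_0$. By (13), $|\Phi_t^L-\Phi_t|\le\rho^2$ on $\mathcal B$. At the output point, level $L$ was rejected, so $\Phi_t(d^L)>-(5L+3)\rho^2$. Hence
$$\min_{\mathcal B}\Phi_t\ge\min_{\mathcal B}\Phi_t^L-\rho^2\ge\Phi_t^L(d^L)-2\rho^2\ge\Phi_t(d^L)-3\rho^2\ge-(5L+6)\rho^2.$$
By Lemma 5.1 the output is $(10L+14)\rho$-near stationary, and $(10L+14)\rho\le\epsilon$.

*Validity of the records.* Suppose level $l\ge1$ is accepted. Level $l-1$ was rejected, so $\Phi_t(d^{l-1})>-(5l-2)\rho^2$. Together with (15), this gives
$$\Phi_t(d^l)-\Phi_t(d^{l-1})\le-3\rho^2.$$
The guarantee of Propose$(l-1)$ gives
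$$\Phi_t^{l-1}(d^l)-\Phi_t^{l-1}(d^{l-1})\ge-\rho^2.$$
Subtracting the first inequality from the second yields (9), so every record is valid.

*Cost.* We have $\ln(1/\zeta)=O(\log E)$ and $E^5=E^2n_0$, and the budgets grow geometrically. By Lemma 6.1, a step that reaches level $l$ costs $O(E^2n_l\log E)$ calls, including all lower levels.

In one epoch, the steps accepted at level $0$ cost $O(E^6\log E)$ in total. Each step accepted at a level $l\ge1$ adds a record to $\mathcal R_{l-1}$. By Lemma 6.2 there are at most $38\Lambda E^4/n_l$ such steps, and together they cost $O(E^6\log^2E)$. The single halting step costs $O(E^6\log E)$.

Summing over $O(\log E)$ levels and $O(E)$ epochs gives $O(E^7\log^3E)$ calls. The number of rounds is $O(E^2\log E)$. Since $E=O(\epsilon^{-1}\log(2/\epsilon))$, the theorem follows. ∎
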